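# NC-MLP: Model-based Reinforcement Learning with No Dependence on the State Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for model-based reinforcement learning usually rest on the learned model approaching the true one. For a Kernelized Nonlinear Regulator (KNR), this takes a number of samples that grows with the state dimension. We show that learning a near-optimal policy does not. With $d$ features and horizon $H$, our algorithm finds an $\epsilon$-optimal policy from $\widetilde O(d^2H^2/\epsilon^2+d^3H^2/\epsilon)$ episodes and $\widetilde O(d)$ calls to a planning oracle. The bound holds for every $\epsilon\in(0,H)$, and the state dimension appears in no term and in no logarithm. The Gaussian noise may have an unknown, anisotropic covariance. The leading term is minimax optimal up to logarithms. When the output must belong to a prescribed policy class, the state dimension can matter, and with known covariance the same framework attains the worst-case optimal rate.

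## 1 Introduction

Model-based Reinforcement Learning (MBRL) fits a simulator to data and plans inside it. A standard model for its analysis in continuous control is the KNR of Kakade et al. (2020). The next state in $\mathbb R^{d_s}$ is an unknown linear function of $d$ known nonlinear features, plus Gaussian noise.

The LC3 algorithm of Kakade et al. requires optimistic planning, which optimizes jointly over policies and models. Song and Sun (2021) proved that an ordinary planning oracle suffices, through their algorithm PC-MLP, and Wang and Li (2023) improved the rate. These results all estimate the transition distribution, so their bounds grow polynomially with $d_s$. They give no guarantee when the state has more coordinates than there are observed transitions.

We introduce NC-MLP (Noise-Compensated Model Learning and Planning), which treats the regression error as part of the simulator's noise. The resulting simulator may be almost singular with respect to the true dynamics. It still predicts the expectation of any fixed bounded function at a rate free of $d_s$.

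We make two contributions. First, NC-MLP learns a near-optimal policy at a cost independent of $d_s$, at every accuracy and without knowing the noise covariance. Second, we extend it to restricted policy classes and prove lower bounds for both settings. The table omits logarithms and converts regret bounds to episode counts. The parameters $F$ and $\sigma$ are defined in Section 3.

| Result | Episodes | Oracle | Covariance |
|---|---|---|---|
| Song and Sun (2021) | $d^3d_s^3H^{18}(F^{10}+\sigma^2F^8d_s)/(\sigma\epsilon)^6$ | planning | known |
| Wang and Li (2023) | $(d+d_s)^3H^7/\epsilon^2$ | planning | known |
| Kakade et al. (2020) | $d(d+d_s+H)H^3/\epsilon^2$ | optimistic planning | known |
| **Theorem 1**, all policies | $d^2H^2/\epsilon^2+d^3H^2/\epsilon$ | planning | unknown |
| **Theorem 2**, any policy class | $d(d+d_s)H^2/\epsilon^2$ | planning | known |

Section 2 reviews related work and Section 3 fixes the setting. Section 4 gives the algorithm and Section 5 its guarantees. The appendices contain the proofs.

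## 2 Related Works

On KNRs, the closest results are the three in the table. Agarwal and Zhang (2022) and Chen et al. (2022) treat KNRs within general frameworks, and Sukhija et al. (2025) analyze planning with an uncertainty bonus. Wang et al. (2024) prove nearly horizon-free bounds for general model classes. These analyses also estimate the dynamics. Perdomo et al. (2021) give dimension-free bounds for linear control in terms of the trace and spectrum of the noise covariance. We need no spectral decay, and we know of no published polynomial bound for general KNRs that is free of $d_s$.

On techniques, shrinking a Gaussian's variance to estimate it without bias goes back to Kolmogorov (1950). Axelrod et al. (2020) show that Gaussian samples can be synthesized when the distribution cannot be learned. Extracting independent noise from regression residuals is also classical (Theil, 1965). Our contribution here is a Bernstein inequality for the compensated kernel that holds for adaptively collected data, uniformly over states and actions.

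Policy covers come from Agarwal et al. (2020) and Song and Sun (2021). Exploration through an absorbing state goes back to Kearns and Singh (2002), and our randomized version resembles the first-mark bonus of Huang and Cheng (2026). We also use total-variance arguments (Azar et al., 2017) and variance reduction by a reference value function (Sidford et al., 2018). The lower bounds adapt hypercube arguments from linear bandits (see Dani et al., 2008).

## 3 Preliminaries

An episode starts at a fixed $s_0\in\mathbb R^{d_s}$ and consists of $H$ observed transitions. We write $x=(s,a)$. The reward $r(x)\in[0,1]$ is known. Policies are Markov and may be randomized and step-dependent, and $J(\pi)=\mathbb E_\pi\sum_{h=0}^{H-1}r(x_h)$. Given a class $\Pi$, a policy $\pi\in\Pi$ is *$\epsilon$-optimal* if $J(\pi)\ge\sup_{\pi'\in\Pi}J(\pi')-\epsilon$.

**Assumption 1 (Model Realizability).** The dynamics are $P^\star(\cdot|x)=\mathcal N(W^\star\phi(x),\Gamma)$, where $\phi(x)\in\mathbb R^d$, $\|\phi(x)\|_2\le1$, $\|W^\star\|_2\le F$ and $\Gamma\succeq\sigma^2I\succ0$. The learner knows $\phi$, $F$ and $\sigma$.

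Song and Sun take $\Gamma=\sigma^2I$. We distinguish three cases, each with a complexity parameter $D$.

- **(U)** $\Pi$ contains all policies, $\Gamma$ may be unknown, and $D=0$.
- **(F)** $\Pi$ is finite, $\Gamma$ may be unknown, and $D=\ln|\Pi|$.
- **(A)** $\Pi$ is arbitrary, $\Gamma$ is known, and $D=d_s$.

**Assumption 2 (Planning Oracle).** Given bounded rewards $g$ and transition kernels $P$, the oracle $\mathrm{OP}(\Pi,g,P)$ returns a policy in $\Pi$ of maximal expected total reward. In case (U), the policy is optimal from every step and state.

Our inputs to the oracle have one absorbing state, and in case (U) they depend on the step. Optimality from every state is what dynamic programming or replanning provides. When $\Gamma$ is known, optimality from $s_0$ suffices. Our kernels then have positive densities, so a policy optimal from $s_0$ is greedy outside null sets, which affect nothing below.

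We count real episodes and oracle calls, and treat expectations under learned models as computable. Maxima over actions are assumed to be attained measurably, as they are for finite action sets of any size.

**Additional Notations.** Let $Pf(x)=\mathbb E_{s'\sim P(\cdot|x)}f(s')$, $\|u\|_G^2=u^\top Gu$, $\bar r=r/H$ and $\bar F=\max\{1,F/\sigma\}$.

## 4 Algorithm Framework

The algorithm uses absolute constants $c_0\le\kappa_0<1<C_0$, fixed in Appendix A, and the parameters

$$
\eta=\frac{c_0\,\epsilon}{H\ln(eH/\epsilon)},\qquad \xi=\frac{\eta^2}{H},\qquad \lambda=\frac{\eta\xi^2}{\bar F^2},\qquad L=\ln\frac{edH\bar F}{\eta\delta},
$$

$$
N=\Big\lceil2d\log_2\frac{2H}{\eta\lambda}\Big\rceil,\qquad \ell=C_0L,\qquad K=\lceil2N\ell/\eta\rceil,\qquad \iota=N\ell+D .
$$

It maintains a policy cover, which is a list of previously found policies, and fits models to their trajectories.

> **Algorithm 1: Fit$(\kappa)$**
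>
> 1. Set $\beta=\iota/\kappa$, $m=\lceil16\beta/\eta\rceil$ and $T=NmH$. Run each policy in the cover for $m$ new episodes. From all transitions $(x_i,s_i')$, form $G=\sum_i\phi(x_i)\phi(x_i)^\top$ and $Y=\sum_is_i'\phi(x_i)^\top$.
> 2. Let $u(x)$ be a nearest point to $(G+4\beta\lambda I)^{-1}\phi(x)$ in the lattice $\frac{\xi}{\bar FT\sqrt d}\mathbb Z^d$. Let $\tau(x)=\|u(x)\|_G^2$.
> 3. If $\Gamma$ is known, set $\mu=\mathcal N(0,\Gamma)$. Otherwise run one fixed policy for $m+d$ further episodes, indexed by $j$. For each step $h$, choose $m$ orthonormal vectors $w\in\mathbb R^{m+d}$ with $\sum_jw_j\phi(x_h^j)=0$, using only these features. Let $\mu$ be uniform on the $Hm$ resulting vectors $\sum_jw_js_{h+1}^j$.
> 4. Return the kernel $\widehat P$ that generates
> $$s'=Yu(x)+\sqrt{\max\{1-\tau(x),1/2\}}\;\zeta,\qquad\zeta\sim\mu .$$

To see the purpose of the last line, consider a fixed design and ignore ridge bias and rounding. The prediction $Yu(x)$ has law $\mathcal N(W^\star\phi(x),\tau\Gamma)$, so it already contains a fraction $\tau$ of the required noise. Adding only the remainder gives an exact draw from $P^\star(\cdot|x)$. The usual simulator instead has total covariance $(1+\tau)\Gamma$, which a bounded test function detects once $\tau\gg d_s^{-1/2}$. Rounding $u(x)$ keeps $d_s$ out of the union bounds.

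For exploration, a covariance matrix $\Lambda_n$ of the cover defines

$$
q(x)=\|\phi(x)\|^2_{\Lambda_n^{-1}}+\frac{\eta}{H},\qquad b(x)=\frac{q(x)}{1+q(x)}. \tag{1}
$$

The *stopped version* of a kernel moves to an absorbing state $\dagger$ with probability $b(x)$ and otherwise follows the kernel. All rewards and functions vanish at $\dagger$. Stopped kernels are written in sans serif, so $\mathsf Pf=(1-b)P^\star f$ and $\widehat{\mathsf P}f=(1-b)\widehat Pf$.

A *coarse model* is a sequence $(\widehat P_h)_{h<H}$. In case (U), it comes from $H$ independent calls to Fit$(\kappa_0)$. In the other cases, one call supplies the kernel for all steps. In case (A) only, successive coarse models reuse each policy's $m$ episodes.

> **Algorithm 2: NC-MLP**
>
> Set $\Lambda_1=\lambda I$. For $n=1,2,\dots$, with cover $\{\pi_1,\dots,\pi_{n-1}\}$ and bonus (1):
>
> 1. Build a coarse model $\widehat P$ and set $\pi_n=\mathrm{OP}(\Pi,b,\widehat{\mathsf P})$.
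> 2. Run $\pi_n$ for $K$ episodes. For each, form $M=\sum_h\phi(x_h)\phi(x_h)^\top$. Let $\widehat\Sigma_n$ be the average of $M/\max\{1,\operatorname{tr}(\Lambda_n^{-1}M)\}$.
> 3. If $\operatorname{tr}(\Lambda_n^{-1}\widehat\Sigma_n)\le\eta$, leave the loop, keeping the current cover and bonus. Otherwise set $\Lambda_{n+1}=\Lambda_n+\widehat\Sigma_n/\eta$.
>
> Let $\bar P=\mathrm{Fit}(\eta)$. In cases (F) and (A), return $\mathrm{OP}(\Pi,\bar r,\bar{\mathsf P})$.
>
> In case (U), build two more coarse models $\widehat P^{(1)},\widehat P^{(2)}$. Let $\pi^{(1)}=\mathrm{OP}(\Pi,\bar r,\widehat{\mathsf P}^{(1)})$, and let $V^{(1)}$ be its value function in that problem. Return
> $$\pi^{(2)}=\mathrm{OP}\big(\Pi,\ \tilde r,\ \widehat{\mathsf P}^{(2)}\big),\qquad \tilde r_h=\bar r+(\bar{\mathsf P}-\widehat{\mathsf P}^{(2)}_h)V^{(1)}_{h+1}.$$

Our accuracy guarantee applies to functions that do not depend on the kernel's own data. Case (U) ensures this by fitting each step separately, which costs a factor $H$. The corrected reward $\tilde r$ removes that factor from the leading term. The single fine kernel $\bar P$ evaluates $V^{(1)}$, and the coarse kernels evaluate only a small remainder.

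## 5 Analysis

Fix $\epsilon\in(0,H)$ and $\delta\in(0,1)$. The notation $\widetilde O$ hides only absolute constants and powers of $L$, which does not involve $d_s$.

**Theorem 1 (KNRs).** *In case (U), NC-MLP returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It makes $O(dL)$ oracle calls and uses*

$$
O\left(\Big(\frac{d^2H^2}{\epsilon^2}+\frac{d^3H^2}{\epsilon}\Big)L^5\right)
$$

*episodes, for every state dimension, whether or not $\Gamma$ is known.*

The model has $dd_s+d_s(d_s+1)/2$ unknown parameters, and this number may exceed the sample size by any factor. The dependence on $F/\sigma$ is polylogarithmic, whereas for PC-MLP it is polynomial.

The output of Theorem 1 competes with every policy class. The next result applies when the oracle and the output are confined to a given class.

**Theorem 2 (Restricted Policy Classes).** *In cases (F) and (A), NC-MLP returns an $\epsilon$-optimal policy in $\Pi$ with probability at least $1-\delta$, using $O(dL)$ oracle calls. The number of episodes is*

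$$
\widetilde O\left(d(d+\ln|\Pi|)\Big(\frac{H^2}{\epsilon^2}+\frac{dH}{\epsilon}\Big)\right)\ \text{in case (F)},\qquad
\widetilde O\left(\frac{d(d+d_s)H^2}{\epsilon^2}\right)\ \text{in case (A)}.
$$

Case (A) contains the setting of Song and Sun's KNR theorem.

**Theorem 3 (Lower Bounds).** *Let $d,H\ge2$ and $\epsilon\le H/50$. There are families of KNRs with finite action sets, $\Gamma=I$ and $F=O(d^{3/2}+\sqrt{\ln H})$ with the following property. Any learner that uses at most $n$ episodes and is $\epsilon$-optimal with probability at least $7/8$ on every member satisfies:*

*(a) $n>(d-1)^2H^2/(10^4\epsilon^2)$, when $\Pi$ contains all policies and $d_s\ge1$;*

*(b) $n>(d-1)(d_s-1)H^2/(10^4\epsilon^2)$, for a suitable $\Pi$, when $d_s\ge2$.*

Up to logarithms, Theorem 1 is therefore optimal for $\epsilon\le\min\{1/d,H/50\}$, and case (A) is optimal for all $\epsilon\le H/50$.

## 6 Conclusion

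With a planning oracle, a near-optimal policy for a KNR can be learned at a cost independent of the state dimension, even when the noise covariance is unknown. For $\epsilon>1/d$, Theorem 1 exceeds the lower bound by a factor $\widetilde O(d\epsilon)$, and we do not know whether this factor can be removed. The proof relies on Gaussian noise. It does not address Song and Sun's separate theorem on linear MDPs.

## A Sample Complexity Analysis of NC-MLP

We write $\lesssim$ for inequality up to an absolute constant independent of $c_0,\kappa_0,C_0$. Lemma 7 supplies such a constant $C_1\ge2$, and we set $\kappa_0=(30C_1)^{-2}$. The constant $C_0\ge16$ is taken large enough for the union bounds, and $c_0$ is chosen last.

For $g=(g_h)$, let $\langle g\rangle_\pi=\mathbb E\sum_hg_h(x_h)$ under $\pi$ and the stopped true kernel $\mathsf P$. The trajectory starts at $s_0$ unless stated otherwise. Thus $U(\pi):=\langle b\rangle_\pi\le1$ is the probability of absorption. Coupling the stopped and original trajectories gives

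$$
0\le J(\pi)/H-\langle\bar r\rangle_\pi\le U(\pi). \tag{2}
$$

### A.1 The Policy Cover

**Lemma 4.** *The loop ends at some round $n\le N$. With probability at least $1-\delta/2$, every call to Fit satisfies*

$$
G+4\beta\lambda I\succeq\beta\Lambda_n \tag{3}
$$

*for the current $\Lambda_n$, and $U(\pi_n)\le4\eta$ at the last round.*

*Proof.* Since $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, every update at least doubles $\det\Lambda_n$. After $n$ updates the trace is at most $d\lambda+nH/\eta$. Hence $2^y\le1+Ay$, where $y=n/d$ and $A=H/(\eta\lambda)\ge2$. This fails for $y\ge2\log_2(2A)$, so there are fewer than $N$ updates.

Let $\Sigma_i$ be the mean of the truncated episode matrix of round $i$, given $\pi_i$ and $\Lambda_i$. The truncated matrix lies between $0$ and $\Lambda_i$, and is dominated by the untruncated one. Conjugate by $\Lambda_i^{-1/2}$ and apply Lemma 13 to every batch of episodes of $\pi_i$. There are $O(N^2H)$ batches, so all the resulting bounds hold with probability at least $1-\delta/2$.

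On this event, $\widehat\Sigma_i/\eta\preceq2\Sigma_i/\eta+\Lambda_i/(2N)$. Summing over $i<n$ and using $\Lambda_i\preceq\Lambda_n$ gives $\Lambda_n\preceq2\lambda I+\frac4\eta\sum_{i<n}\Sigma_i$. Since $\beta\ge N\ell$,

$$
G\succeq\frac m2\sum_{i<n}\Sigma_i-N\ell\Lambda_n\succeq2\beta(\Lambda_n-2\lambda I)-\beta\Lambda_n ,
$$

which is (3).

Include in the union bound the scalar case of Lemma 13 for the variables $\min\{1,\operatorname{tr}(\Lambda_n^{-1}M)\}$. At the last round it gives $\operatorname{tr}(\Lambda_n^{-1}\Sigma_n)\le2\eta+2\ell/K\le3\eta$. Taking expectations over unstopped trajectories,

$$
U(\pi_n)\le\mathbb E\min\Big\{1,\sum_hq(x_h)\Big\}\le\operatorname{tr}(\Lambda_n^{-1}\Sigma_n)+\eta\le4\eta.\qquad\square
$$

### A.2 Model Learning with Noise Compensation

The next lemma compares a compensated prediction with an average of $k$ independent samples.

**Lemma 5 (Noise Compensation).** *Let $(w_i,z_i)$ be a finite sequence adapted to a filtration $(\mathcal F_i)$. Suppose that $w_i\in\mathbb R$ is $\mathcal F_{i-1}$-measurable and that $z_i\sim\mathcal N(0,I_{d_s})$ is independent of $\mathcal F_{i-1}$. Put $E=\sum_iw_iz_i$ and $\tau=\sum_iw_i^2$, and let $Z\sim\mathcal N(0,I)$ be independent. Fix a bounded $g$ and an integer $k\ge2$. With probability at least $1-2e^{-\iota}$, if $\tau\le1/k$ then*

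$$
\big|\mathbb E_Z\,g(E+\sqrt{1-\tau}\,Z)-\mathbb Eg(Z)\big|\le\sqrt{\frac{2\iota\operatorname{Var}g(Z)}k}+\frac{\iota\|g\|_\infty}k .
$$

*Also, with probability at least $1-e^{-\iota}$, if $\tau\le1/k$ then $\|E\|_2^2\le(2d_s+4\iota)/k$.*

*Proof.* Replace $w_i$ by $w_i\mathbf 1\{\sum_{j\le i}w_j^2\le1/k\}$. This preserves predictability and changes nothing on the event $\tau\le1/k$. We may therefore assume that $\tau\le1/k$ always.

Let $A=E+\sqrt{1/k-\tau}\,Z'$, with $Z'$ another independent standard Gaussian. For every $y\in\mathbb R^{d_s}$, successive conditioning gives

$$
\mathbb Ee^{\langle y,A\rangle}=e^{\|y\|^2/(2k)}\,\mathbb Ee^{\langle y,E\rangle-\tau\|y\|^2/2}=e^{\|y\|^2/(2k)}.
$$

Thus $A\sim\mathcal N(0,I/k)$. Define $\Psi(y)=\mathbb Eg(y+\sqrt{1-1/k}\,Z)$. The estimate $\hat g:=\mathbb E_Z\,g(E+\sqrt{1-\tau}Z)$ equals $\mathbb E[\Psi(A)\mid E,\tau]$.

Let $Z_1,\dots,Z_k$ be independent standard Gaussians with average $\bar Z$. Given $\bar Z$, each has law $\mathcal N(\bar Z,(1-1/k)I)$. Hence $\Psi(\bar Z)=\mathbb E[k^{-1}\sum_jg(Z_j)\mid\bar Z]$. Since $A$ and $\bar Z$ have the same law, two applications of Jensen's inequality give

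$$
\mathbb Ee^{t\hat g}\le\mathbb Ee^{t\Psi(A)}\le\mathbb E\exp\Big(\frac tk\sum_jg(Z_j)\Big)\qquad\text{for all }t\in\mathbb R.
$$

Lemma 12 now proves the first claim. For the second, Jensen's inequality gives $\mathbb Ee^{k\|E\|^2/4}\le\mathbb Ee^{k\|A\|^2/4}=2^{d_s/2}$, and Markov's inequality applies. $\square$

**Lemma 6 (Noise Samples).** *The $Hm$ vectors built in line 3 of Fit are independent $\mathcal N(0,\Gamma)$ vectors, and they are independent of $(G,Y)$.*

*Proof.* Condition on $(G,Y)$ and on all states and actions up to step $h$ in the $m+d$ episodes. This determines the vectors built at earlier steps and the weights for step $h$. The step-$h$ noises $z_h^j$ are still independent $\mathcal N(0,\Gamma)$ vectors. The constraint on $w$ gives $\sum_jw_js^j_{h+1}=\sum_jw_jz_h^j$. Orthonormal combinations of these noises are again independent $\mathcal N(0,\Gamma)$ vectors. Induction on $h$ completes the proof. $\square$

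Call $\widehat P$ *$\kappa$-accurate for $f$* if, for every $x$,

$$
|(\widehat P-P^\star)f(x)|\le C_1\Big(\sqrt{\kappa q(x)\operatorname{Var}_{P^\star(\cdot|x)}f}+\kappa q(x)\|f\|_\infty\Big). \tag{4}
$$

**Lemma 7 (Accuracy of Fit).** *Consider a call to Fit$(\kappa)$ with $\kappa\in\{\kappa_0,\eta\}$ and new episodes. Let $f$ be bounded and, given the cover and $\Lambda_n$, independent of those episodes. Outside an event of probability $e^{O(dL)-\iota}$, inequality (3) implies that the output is $\kappa$-accurate for $f$. In case (A), this holds for all bounded $f$ simultaneously, even when episodes are reused.*

*Proof.* Fit commutes with invertible linear changes of the state coordinates. For the analysis we may therefore take $\Gamma=I$ and $\|W^\star\|_2\le\bar F$. Normalize $\|f\|_\infty=1$ and put $\rho=\kappa q(x)\ge\xi$. If $\rho>1$, then (4) is trivial. So assume $\rho\le1$, which implies $q(x)\le1/\eta$.

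*Step 1: ridge bias and rounding.* Let $u^\circ=(G+4\beta\lambda I)^{-1}\phi(x)$ and $u=u(x)$. By (3),

$$
\|u^\circ\|_G^2+4\beta\lambda\|u^\circ\|_2^2\le q(x)/\beta=\rho/\iota .
$$

We have $\|u-u^\circ\|_2\le\xi/(\bar FT)$, $\|G\|_2\le T$ and $T\ge\beta$. Hence $\|u-u^\circ\|_G^2\le\xi^2/T\le\rho/\iota$. Also $\|Gu^\circ-\phi(x)\|_2=4\beta\lambda\|u^\circ\|_2\le2\sqrt{\lambda q(x)}\le2\xi/\bar F$. Therefore

$$
\tau:=\tau(x)\le4\rho/\iota\le1/4,\qquad\|W^\star(Gu-\phi(x))\|_2\le3\xi. \tag{5}
$$

*Step 2: a finite index set.* Let $\theta$ be a nearest point to $\phi(x)$ in a fixed $(\xi/\bar F)$-net of the unit ball, of size at most $(3\bar F/\xi)^d$. Let $k$ be the largest power of two at most $\iota/(4\rho)$. Then $\tau\le1/k$ and $\iota/k\le8\rho$.

Since $\rho\in[\xi,1]$, there are $O(L)$ possible values of $k$. Since $\|u^\circ\|_2\le1/(4\beta\lambda)$ and $T/\beta\le17NH/\eta$, there are $e^{O(dL)}$ possible lattice points $u$. Thus $(u,\theta,k)$ ranges over a deterministic set of size $e^{O(dL)}$, with a constant independent of $C_0$.

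*Step 3: the Gaussian kernel.* For each triple in this set, apply Lemma 5 to the transitions in chronological order, with $w_i=\phi(x_i)^\top u$. Then $Yu=W^\star Gu+E$ and $\sum_iw_i^2=\|u\|_G^2$. Put

$$
\nu=\mathcal N(W^\star\theta,I),\qquad\hat\nu=\mathcal N(W^\star\theta+E,(1-\tau)I).
$$

Use the functions $g=f(W^\star\theta+\cdot)$ and $(g-\nu f)^2$. The second is bounded by $4$ and has variance at most $4\operatorname{Var}_\nu f$. A union bound gives

$$
|\hat\nu f-\nu f|\lesssim\sqrt{\rho\operatorname{Var}_\nu f}+\rho,\qquad\operatorname{Var}_{\hat\nu}f\le\hat\nu(f-\nu f)^2\lesssim\operatorname{Var}_\nu f+\rho. \tag{6}
$$

Let $Q_x=\mathcal N(Yu,(1-\tau)I)$. The pairs $(\nu,P^\star(\cdot|x))$ and $(\hat\nu,Q_x)$ each consist of Gaussians with equal covariances and means within $4\xi$, by (5) and the choice of $\theta$. By Pinsker's inequality, each pair is within $O(\xi)$ in total variation. This changes the mean and variance of $f$ by $O(\xi)$, and $\xi\le\rho$. So both bounds in (6) hold with $(Q_x,P^\star(\cdot|x))$ in place of $(\hat\nu,\nu)$. For known $\Gamma$, this proves (4).

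*Step 4: unknown covariance.* Condition on $(G,Y)$. By Lemma 6, $\widehat Pf(x)$ is an average over $Hm\ge\iota/\rho$ independent draws from $Q_x$. It depends on $x$ only through $u$. Lemma 12 and a union bound over $u$ give

$$
|\widehat Pf(x)-Q_xf|\lesssim\sqrt{\rho\operatorname{Var}_{Q_x}f}+\rho.
$$

Together with the two bounds from Step 3, this proves (4).

*Step 5: case (A).* Here $\iota\ge d_s$. Apply the second claim of Lemma 5 to every $(u,k)$, obtaining $\|E\|_2^2\le48\rho$. This requires only predictable weights, so reused episodes are allowed. By (5),

$$
\mathrm{KL}\big(Q_x\,\|\,P^\star(\cdot|x)\big)=\tfrac12\|Yu-W^\star\phi(x)\|_2^2+\tfrac{d_s}2\big(-\tau-\ln(1-\tau)\big)\lesssim\rho+d_s\tau^2\lesssim\rho .
$$

Let $\hat p,p$ be the two densities and let $\psi=\sqrt{\hat p}-\sqrt p$. Then $\int\psi^2\le\mathrm{KL}\lesssim\rho$. Integrate $f-P^\star f(x)$ against $\hat p-p=2\psi\sqrt p+\psi^2$. Cauchy–Schwarz gives (4) for every bounded $f$. $\square$

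**The good event.** From now on we assume the conclusions of Lemma 4 and the following accuracy statements, each at the level $\kappa$ with which the kernel was fitted.

- In case (U), each $\widehat P_h$ in the loop is accurate for the step-$(h+1)$ optimal value function of its own planning problem.
- In case (U), let $V^{(2)}$ be the optimal value function of the final planning problem. For every $h$, both $\widehat P^{(1)}_h$ and $\bar P$ are accurate for $V^{(1)}_{h+1}$, and $\widehat P^{(2)}_h$ is accurate for $V^{(2)}_{h+1}-V^{(1)}_{h+1}$.
- In cases (F) and (A), every kernel is accurate for the value functions of all $\pi\in\Pi$ under $\mathsf P$, with reward $b$ or $\bar r$, and for their squares.

In case (U), each listed function is determined by $\Lambda_n$ and by calls to Fit other than the one being tested. In case (F), there are at most $4H|\Pi|$ functions per call, all determined by $\Lambda_n$. There are $O(NH)$ calls, and $\iota\ge C_0dL+D$. By Lemma 7, the good event has probability at least $1-\delta$.

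### A.3 Exploration from the Starting State

Let $v(f)=\mathsf P(f^2)-(\mathsf Pf)^2$. For a sequence $f=(f_h)$ with $f_H=0$, the expressions $v(f)$ and $\mathsf Pf$ at step $h$ refer to $f_{h+1}$.

We have $v(f)\ge(1-b)\operatorname{Var}_{P^\star}f$ and $(1-b)q=b$. Suppose each $\widehat P_h$ is $\kappa$-accurate for $f_{h+1}$ and $\|f_h\|_\infty\le R$ for all $h$. Multiplying (4) by $1-b$ and applying Cauchy–Schwarz gives

$$
\big\langle|(\widehat{\mathsf P}-\mathsf P)f|\big\rangle\le C_1\sqrt\kappa\Big(\sqrt{\langle b\rangle\langle v(f)\rangle}+R\langle b\rangle\Big). \tag{7}
$$

Since (4) is pointwise, (7) holds under any trajectory law. Recall that $C_1\sqrt\kappa\le1/30$.

**Lemma 8 (Total Variance).** *Suppose $f_H=0$, $\|f_t\|_\infty\le R$ and $f_t(s)\ge e_t(x)+\mathsf Pf_{t+1}(x)$ for all $t$ and $x=(s,a)$, with $e$ bounded. For every policy and every start $(h,s)$,*

$$
\langle v(f)\rangle\le2R\big(f_h(s)+2\langle|e|\rangle\big).
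$$

*Proof.* Write $f_t-\mathsf Pf_{t+1}=p_t+e_t$ with $p_t\ge0$. Telescoping gives $f_h(s)=\langle p+e\rangle$, so $\langle|p+e|\rangle\le f_h(s)+2\langle|e|\rangle$. Telescoping the squares gives

$$
\langle v(f)\rangle=\langle f_t^2-(\mathsf Pf_{t+1})^2\rangle-f_h(s)^2\le2R\langle|p+e|\rangle.\qquad\square
$$

**Lemma 9 (Policy Evaluation).** *In cases (F) and (A), let $\widehat P$ be an output of Fit$(\kappa)$ and fix $\pi\in\Pi$. Write $[g]$ for the expected sum of $g$ under $\pi$ and $\widehat{\mathsf P}$. Then*

$$
\tfrac45[b]\le U(\pi)\le\tfrac65[b],\qquad\big|[\bar r]-\langle\bar r\rangle_\pi\big|\lesssim\sqrt{\kappa U(\pi)} .
$$

*Proof.* Take $g\in\{b,\bar r\}$. Let $V$ be the value function of $\pi$ under $(g,\mathsf P)$, and let $Q_h=g+\mathsf PV_{h+1}$. Both take values in $[0,1]$. Put $\alpha=C_1\sqrt\kappa$ and $\mathcal V=[v(V)]$. Telescoping and $V_h(s)^2\le\mathbb E_{a\sim\pi}Q_h(s,a)^2$ give

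$$
\mathcal V\le[(\mathsf P-\widehat{\mathsf P})V^2]+[Q^2-(Q-g)^2]\le\alpha\big(2\sqrt{[b]\mathcal V}+[b]\big)+2[g].
$$

The last step uses (7) and $v(V^2)\le4v(V)$. It follows that $\mathcal V\le3([g]+[b])$.

Telescoping also gives $[g]-\langle g\rangle_\pi=[(\widehat{\mathsf P}-\mathsf P)V]$. By (7),

$$
\big|[g]-\langle g\rangle_\pi\big|\le3\alpha\sqrt{[b]([g]+[b])}.
$$

For $g=b$, the right side is at most $[b]/5$. For $g=\bar r$, use $[g]+[b]\le2$ and the first claim. $\square$

**Lemma 10 (Coverage).** *At the last round, $U(\pi)\le12\eta$ for every $\pi\in\Pi$.*

*Proof.* By Lemma 4, it suffices to show $U(\pi)\le3U(\pi_n)$. In cases (F) and (A), this follows from Lemma 9 because $\pi_n$ maximizes $[b]$.

In case (U), let $\widehat V$ be the optimal value function for $(b,\widehat{\mathsf P})$, which takes values in $[0,1]$. Put $\widehat U=\widehat V_0(s_0)$ and $e=(\widehat{\mathsf P}-\mathsf P)\widehat V$. Then $\widehat V_h=\max_a(b+e_h+\mathsf P\widehat V_{h+1})$. Thus $\widehat U\ge U(\pi)+\langle e\rangle_\pi$ for every $\pi$, with equality for $\pi_n$.

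Let $\mathcal E=\langle|e|\rangle_\pi$. By (7), the AM–GM inequality and Lemma 8,

$$
\mathcal E\le\tfrac1{30}\big(\tfrac12\langle v(\widehat V)\rangle_\pi+\tfrac32U(\pi)\big)\le\tfrac1{30}\big(\widehat U+2\mathcal E+\tfrac32U(\pi)\big).
$$

So $\mathcal E\le(\widehat U+U(\pi))/5$. Applying this to $\pi$ and to $\pi_n$ gives $U(\pi)\le\frac32\widehat U\le\frac94U(\pi_n)$. $\square$

### A.4 Suboptimality Upper Bound

**Lemma 11.** *The output $\hat\pi$ satisfies $\sup_{\pi\in\Pi}J(\pi)-J(\hat\pi)\lesssim H\eta\sqrt{\ln(1/\eta)}$.*

*Proof.* In cases (F) and (A), Lemmas 9 and 10 and (2) show that the value of every $\pi\in\Pi$ under $(\bar r,\bar{\mathsf P})$ is within $O(\eta)$ of $J(\pi)/H$. The claim follows.

Consider case (U). Let $V^{(0)}$ be the optimal value function for $(\bar r,\mathsf P)$, with greedy policy $\pi^{(0)}$. Put $\Delta=V^{(2)}-V^{(1)}$ and

$$
e^{(0)}=0,\qquad e^{(1)}=(\widehat{\mathsf P}^{(1)}-\mathsf P)V^{(1)},\qquad e^{(2)}=(\bar{\mathsf P}-\mathsf P)V^{(1)}+(\widehat{\mathsf P}^{(2)}-\mathsf P)\Delta .
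$$

For $i=0,1,2$, substitution shows that

$$
V^{(i)}_h=\max_a\big(\bar r+e^{(i)}_h+\mathsf PV^{(i)}_{h+1}\big), \tag{8}
$$

and $\pi^{(i)}$ attains the maximum.

*Step 1: a coarse bound from every state.* Let $R=\max\{1,\max_h\|V^{(2)}_h\|_\infty\}$, which is finite. Recall that $V^{(1)}\in[0,1]$. Fix any policy and any start $(h,s)$. Write $\mathcal E=\langle|e^{(1)}|+|e^{(2)}|\rangle$ and $\mathcal V_i=\langle v(V^{(i)})\rangle$.

Lemma 8 gives $\mathcal V_i\le2(R+\mathcal E)^2$ for $i=1,2$. The triangle inequality gives $\sqrt{\langle v(\Delta)\rangle}\le\sqrt{\mathcal V_1}+\sqrt{\mathcal V_2}$. Applying (7) to the three error terms,

$$
\mathcal E\le\tfrac1{30}\sqrt{\langle b\rangle}\,\big(3\sqrt{\mathcal V_1}+\sqrt{\mathcal V_2}+4R\big)\le\tfrac13\sqrt{\langle b\rangle}\,(R+\mathcal E).
$$

Hence $\mathcal E\le\frac12R\sqrt{\langle b\rangle}\le R/2$. By (8), $|V^{(2)}_h(s)|\le1+R/2$ everywhere, so $R\le2$. Consequently $\mathcal E\le\sqrt{\langle b\rangle}$ and $\mathcal V_1\le18$.

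Let $Z$ and $B$ be the optimal value functions under $\mathsf P$ for the rewards $|e^{(1)}|+|e^{(2)}|$ and $b$, respectively. We have shown that $Z_h(s)^2\le B_h(s)$ for all $(h,s)$.

*Step 2: the remainder has small variance.* Under any policy, $B_h(s_h)$ is a supermartingale in $[0,1]$. It starts at $B_0(s_0)\le12\eta$, by Lemma 10. The maximal inequality for nonnegative supermartingales gives

$$
\mathbb E\max_hZ_h(s_h)^2\le\int_0^1\min\{1,12\eta/y\}\,dy\le12\eta\ln(1/\eta). \tag{9}
$$

Fix $i\ne j$ in $\{0,1,2\}$. Since $|e^{(j)}-e^{(i)}|\le|e^{(1)}|+|e^{(2)}|$, equation (8) implies $|V^{(j)}-V^{(i)}|\le Z$. Thus $X=Z+V^{(j)}-V^{(i)}$ lies in $[0,2Z]$. At an action chosen by $\pi^{(i)}$,

$$
X_h-\mathsf PX_{h+1}\ge|e^{(1)}_h|+|e^{(2)}_h|+e^{(j)}_h-e^{(i)}_h\ge0 .
$$

So $X_h(s_h)$ and $Z_h(s_h)$ are both nonnegative supermartingales under $\pi^{(i)}$. Lemma 14 and (9) yield

$$
\langle v(V^{(j)}-V^{(i)})\rangle_{\pi^{(i)}}\le2\langle v(X)+v(Z)\rangle_{\pi^{(i)}}\lesssim\eta\ln(1/\eta).
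$$

Taking $(i,j)=(2,1)$ gives $\langle v(\Delta)\rangle_\pi\lesssim\eta\ln(1/\eta)$ for $\pi=\pi^{(2)}$. Taking $(0,1)$ and $(0,2)$ and using the triangle inequality gives the same bound for $\pi=\pi^{(0)}$.

*Step 3: the fine bound.* For these two policies, apply (7) again, now using that $\bar P$ is $\eta$-accurate. Since $U(\pi)\le12\eta$, $\mathcal V_1\le18$ and $\|\Delta_h\|_\infty\le3$,

$$
\langle|e^{(2)}|\rangle_\pi\lesssim\sqrt\eta\,(\sqrt\eta+\eta)+\sqrt{\eta\cdot\eta\ln(1/\eta)}+\eta\lesssim\eta\sqrt{\ln(1/\eta)} .
$$

By (8), $\langle\bar r+e^{(2)}\rangle_{\pi^{(2)}}\ge\langle\bar r+e^{(2)}\rangle_{\pi^{(0)}}$. Therefore $\sup_\pi\langle\bar r\rangle_\pi-\langle\bar r\rangle_{\pi^{(2)}}\lesssim\eta\sqrt{\ln(1/\eta)}$. Inequality (2) and Lemma 10 complete the proof. $\square$

### A.5 Concluding the Sample Complexity

*Proof of Theorems 1 and 2.* The definition of $\eta$ gives $H\eta\sqrt{\ln(1/\eta)}\le c_0\sqrt{2+\ln(1/c_0)}\,\epsilon$. For a small absolute $c_0$, Lemma 11 shows that the output is $\epsilon$-optimal on the good event. There are at most $N+2=O(dL)$ oracle calls.

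One call to Fit$(\kappa)$ uses at most $Nm+m+d=O(N\iota/(\kappa\eta))$ episodes. The covariance estimates use $NK=O(N\iota/\eta)$ episodes in total, and the fine model uses $O(N\iota/\eta^2)$. The coarse models together use

$$
O(N^2H\iota/\eta)\ \text{in case (U)},\qquad O(N^2\iota/\eta)\ \text{in case (F)},\qquad O(N\iota/\eta)\ \text{in case (A)}.
$$

Substituting $N=O(dL)$, $\iota=O(dL^2+D)$ and $1/\eta=O(HL/\epsilon)$ gives the stated bounds. $\square$

## B Lower Bounds

*Proof of Theorem 3.* Let $p=d-1$, $\gamma=50\epsilon/H\le1$ and $s_0=0$. Write $\mathbf e_j$ for the standard basis vectors and $\Phi$ for the standard normal distribution function. On $[-1,1]$ we have $0.24\le\Phi'\le0.4$.

An action is a pair of unit vectors $(w,y)\in\mathbb R^p\times\mathbb R^{d_s}$. The reward is $\mathbf 1\{\langle y,s\rangle>0\}$. The feature is $(w,0)$ at $s_0$ and $(0,\operatorname{sign}\langle y,s\rangle)$ at every other state. Take

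$$
W^\star=\big[\Theta,\ \sqrt{2\ln(8H)}\,\mathbf e_1\big].
$$

Almost surely, only the first transition of an episode depends on $\Theta$. If $y=\mathbf e_1$ at all steps $h\ge2$, the sign flips at each such step with a fixed probability at most $1/(8H)$. For these policies,

$$
J(\pi)=c+c_H\,\mathbb P_\pi(\langle y_1,s_1\rangle>0),\qquad c_H\ge\sum_{j=0}^{H-2}\Big(1-\frac1{4H}\Big)^j\ge\frac{3H}8,
$$

where $c$ and $c_H$ do not depend on $\pi$. Both families below are indexed by a sign array $\omega$.

*(a)* Allow $w\in\{\pm p^{-1/2}\}^p$ and $y=\mathbf e_1$. Let $\Theta=\gamma p^{-1/2}\mathbf e_1\omega^\top$ with $\omega\in\{\pm1\}^p$. Let $\mathrm{err}$ be the expected fraction of coordinates in which the output policy's first action differs in sign from $\omega$. The suboptimality is at least $0.48\,c_H\gamma\,\mathrm{err}$. Flipping one sign of $\omega$ moves the mean of $s_1$ by $2\gamma/p$. The KL divergence between the two laws of the interaction is therefore at most $2n\gamma^2/p^2$.

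*(b)* Put $k=d_s-1$. Allow $w\in\{\mathbf e_1,\dots,\mathbf e_p\}$ and $y\in\{\mathbf e_1\}\cup(\{0\}\times\{\pm k^{-1/2}\}^k)$. Let $\Theta\mathbf e_j=(6j,\gamma k^{-1/2}\omega_j)$ with $\omega_j\in\{\pm1\}^k$.

The class $\Pi$ has one policy for each sign array $\hat\omega$. At step $0$, it plays a uniformly random $w=\mathbf e_j$. At step $1$, it finds the $\hat\jmath\in\{1,\dots,p\}$ for which $6\hat\jmath$ is nearest to the first state coordinate, and plays $y=(0,k^{-1/2}\hat\omega_{\hat\jmath})$. Afterwards it plays $y=\mathbf e_1$.

The first noise coordinate is independent of the others, so

$$
\mathbb P(\langle y_1,s_1\rangle>0)=\mathbb E\,\Phi\big(\gamma\langle\hat\omega_{\hat\jmath},\omega_j\rangle/k\big).
$$

We have $\mathbb P(\hat\jmath\ne j)\le2\Phi(-3)<0.003$. Replacing $\hat\jmath$ by $j$ thus changes this expectation by at most $0.0024\gamma$. Let $\mathrm{err}$ be the fraction of entries in which $\hat\omega$ and $\omega$ differ. Comparison with the policy $\hat\omega=\omega$ shows that the suboptimality is at least $c_H\gamma(0.48\,\mathrm{err}-0.0048)$.

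Flipping an entry of $\omega_j$ contributes KL divergence $2\gamma^2/k$ in each episode that starts with $w=\mathbf e_j$, and none in other episodes. Averaged over entries, the divergence is at most $2n\gamma^2/(pk)$.

*Conclusion.* Suppose $n$ is at most the stated bound. In both families the average KL divergence between neighboring instances is then at most $1/2$. By Pinsker's and Jensen's inequalities, their average total variation distance is at most $1/2$. The two-point testing bound for each entry (Assouad's argument) gives $\mathbb E\,\mathrm{err}\ge1/4$ for uniform $\omega$.

Since $\mathrm{err}\le1$, some $\omega$ has $\mathbb P(\mathrm{err}>1/8)\ge1/7>1/8$. On this event the suboptimality exceeds $\frac38H\gamma\cdot0.0552>\epsilon$, a contradiction. $\square$

## C Auxiliary Lemmas

**Lemma 12 (Bernstein; Boucheron et al., 2013, Theorem 2.10).** *Let $\bar g$ be the average of $k$ i.i.d. variables with mean $\mu_0$, variance $v$ and absolute value at most $R$. Then*

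$$
\mathbb P\big(|\bar g-\mu_0|>\sqrt{2v\iota/k}+R\iota/k\big)\le2e^{-\iota}.
$$

*The bound is obtained from the moment generating function alone. It therefore also holds for any $\hat g$ with $\mathbb Ee^{t\hat g}\le\mathbb Ee^{t\bar g}$ for all real $t$.*

**Lemma 13 (Matrix Chernoff).** *Let $X_1,\dots,X_n$ be i.i.d. $d\times d$ matrices with $0\preceq X_i\preceq I$ and mean $M$. With probability at least $1-2de^{-\ell}$,*

$$
\tfrac n2M-\ell I\preceq\sum_iX_i\preceq2nM+\ell I .
$$

*Proof.* For a fixed symmetric $A$ and a random symmetric $X$, we have $\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}e^{A+\log\mathbb Ee^X}$ (Tropp, 2012, Corollary 3.3). Also $\mathbb Ee^{tX_i}\preceq I+(e^t-1)M$, so $\log\mathbb Ee^{tX_i}\preceq(e^t-1)M$. Iterating gives

$$
\mathbb E\operatorname{tr}\exp\Big(t\sum_iX_i-n(e^t-1)M\Big)\le d.
$$

Apply Markov's inequality with $t=1$ and $t=-1$. $\square$

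**Lemma 14 (Variance of a Supermartingale).** *Let $X_0,\dots,X_H$ be a bounded nonnegative supermartingale for $(\mathcal F_h)$, with $X_H=0$. Then*

$$
\sum_{h<H}\mathbb E\operatorname{Var}(X_{h+1}\mid\mathcal F_h)\le2\,\mathbb E\max_hX_h^2 .
$$

*Proof.* Put $p_h=X_h-\mathbb E[X_{h+1}|\mathcal F_h]\ge0$ and $X_h^*=\max_{t\le h}X_t$, with $X^*_{-1}=0$. Telescoping the squares bounds the left side by $2\sum_h\mathbb EX_hp_h\le2\sum_h\mathbb EX_h^*p_h$. Since $\mathbb E[\sum_{h\ge t}p_h\mid\mathcal F_t]=X_t$,

$$
\sum_h\mathbb EX^*_hp_h=\sum_t\mathbb E\big[(X^*_t-X^*_{t-1})X_t\big]\le\mathbb E(X_H^*)^2.\qquad\square
$$
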